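# UNBOUNDED WEIGHT DRIFT OF SPLIT-COMPLEX BACKPROPAGATION WITH A MOMENTUM

Claude

*Autonomous unpublished manuscript*

**Abstract:** The split-complex backpropagation algorithm with momentum (SCBPM) of Zhang and Wu uses separate momentum factors for real and imaginary parts. If the training inputs do not span the input space, this lets the weights drift in directions that no training sample detects. For bounded output weights and small constant learning rates, the drift after $n$ steps is $o(n^{1/2})$ if the activation functions and their first two derivatives are bounded, and $o(n^{1/4})$ if the third derivatives are bounded too. We prove that both exponents are optimal over networks of arbitrary width. For every $k\ge2$ and $\varepsilon>0$ we construct a network, with specially designed increasing $C^k$ activations, whose weights grow at least like $n^{1/(2k-2)-\varepsilon}$ from an open set of initial values. Meanwhile the error decreases and all neuron inputs on the training set converge. Without the splitting of the momentum, the weights of the same network converge.

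Key words: *Complex-valued neural networks, split-complex backpropagation, momentum, weight drift, lower bound*

## 1. Introduction

Split-complex backpropagation trains a complex-valued neural network whose activation functions act separately on real and imaginary parts. The convergence of its batch version without momentum was studied in [3]. For real networks, Wu et al. [2] analyzed an adaptive momentum term whose length is proportional to that of the gradient. Zhang and Wu [1] combined the two ideas in the SCBPM, where the real and the imaginary part of each weight vector have their own momentum factors. Assuming bounded output weights and a small learning rate, they proved that the error decreases and the gradient tends to zero. Their statement on convergence of the weights also assumes that there are only finitely many stationary points. A later version [4] keeps the weights bounded by adding a penalty.

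When the training inputs do not span the input space, for instance when there are fewer samples than input neurons, no stationary point is isolated. For the algorithms of [2, 3] this is harmless, since they never move in the directions that the samples cannot detect. One might expect the same of the SCBPM, so that its weights would converge whenever their detectable part does.

We show that this extension of [1] is false, and we determine the exponent of the worst possible failure. Under the assumptions of [1] on the activations and the output weights, the undetected part of the weights can grow like $n^{1/2-\varepsilon}$ while the detectable part converges. It cannot grow like $n^{1/2}$. One more bounded derivative changes the sharp exponent to $1/4$. No fixed finite order of smoothness prevents polynomial growth for all widths. On the other hand, the extension is true if the order of smoothness is at least twice the number of real weights.

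The closest earlier work concerns other algorithms. Wilson et al. [5] observed that gradient descent and ordinary momentum stay in the span of the data, whereas AdaGrad, RMSProp and Adam can leave it and converge to a different solution. Sethares et al. [6] showed that online LMS filters can have unbounded parameters and bounded errors under disturbances and insufficient excitation. In our example the training set is finite and fixed, the gradient is exact, and the divergence is caused by the splitting alone. Our construction borrows the chain structure of Nesterov's Chebyshev–Rosenbrock function [7]. That smooth functions can have bounded gradient paths of infinite length is classical; see [8]. One of our upper bounds uses Yomdin's quantitative Sard theorem [9].

Section 2 describes the network and the algorithm. Section 3 states the results, Section 4 constructs the example, and Section 5 contains the proofs.

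## 2. The Network and the Learning Method

The network has $L$ inputs, $M$ hidden neurons with weights $\mathbf w_m\in\mathbb C^L$, and one output neuron with weights $\mathbf v\in\mathbb C^M$. Superscripts $R$ and $I$ denote real and imaginary parts. For a real function $f$, put $f_C(U)=f(U^R)+if(U^I)$. Given activation functions $f,g$ and samples $\{\mathbf z^j,d^j\}_{j=1}^J$, the error at $\mathbf W=(\mathbf w_1,\dots,\mathbf w_M,\mathbf v)$ is

$$E(\mathbf W)=\frac12\sum_{j=1}^J|g_C(S^j)-d^j|^2,\qquad S^j=\sum_{m=1}^Mv_mf_C(\mathbf w_m^\top\mathbf z^j).\tag{1}$$

We regard complex spaces as real Euclidean spaces and write $\mathbf p^n=\nabla E(\mathbf W^n)$. The weights are divided into the $2M+2$ *blocks* $\mathbf w_m^R,\mathbf w_m^I,\mathbf v^R,\mathbf v^I$. Let $\Delta^0=0$ and $\Delta^{n+1}=\mathbf W^{n+1}-\mathbf W^n$. The SCBPM applies the following rule in each block separately:

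$$\Delta^{n+1}=-\eta\big(\mathbf p^n-s\|\mathbf p^n\|\mathbf u^n\big),\qquad \mathbf u^n=\Delta^n/\|\Delta^n\|,\tag{2}$$

where $\mathbf u^n=0$ if $\Delta^n=0$. Here $\eta>0$ and $0<s<1$. This is the algorithm of [1] with momentum parameter $s\eta$. We compare it with the *plain* algorithm, in which $s=0$, and with the *unsplit* algorithm, whose blocks are the whole vectors $\mathbf w_m$ and $\mathbf v$.

Let

$$\mathcal N=\{\mathbf w\in\mathbb C^L:\mathbf w^\top\mathbf z^j=0\text{ for all }j\}.$$

The *idle part* of $\mathbf W$ is its orthogonal projection onto $\mathcal N^M\times\{0\}$, and the *effective part* is the remainder. The effective part converges exactly when $\mathbf v$ and all the neuron inputs $\mathbf w_m^\top\mathbf z^j$ converge. It lies in a space of real dimension $d_e\le2M(L+1)$. The *drift* $D_n$ is the norm of the idle part of $\mathbf W^n-\mathbf W^0$.

Since $E$ depends only on the effective part, $\mathbf p^n$ has no idle part. By induction, $D_n=0$ for the plain and unsplit algorithms.

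## 3. Main Results

We use two assumptions.

$(A1)_k$: The functions $f$ and $g$ are of class $C^k$, and their derivatives of orders $0,\dots,k$ are bounded on $\mathbb R$.

$(A2)$: $\|\mathbf v^n\|\le C_2$ for all $n$.

For $k=2$ these are the first two assumptions of [1], with continuity of $f''$ and $g''$ added.

**Theorem 1** *Fix a network satisfying $(A1)_2$, a training set and a constant $C_2$. There is $\eta^\star>0$ such that the following hold for every SCBPM sequence with $0<s<1$ and $0<\eta\le\eta^\star$ that satisfies $(A2)$.*

*(i) $D_n=o(n^{1/2})$.*

*(ii) If $(A1)_3$ holds, then $D_n=O\big(1+\sum_{j<n}\|\mathbf p^j\|^{3/2}\big)=o(n^{1/4})$.*

*(iii) If $(A1)_k$ holds with $k\ge2d_e$ and the effective part of $\mathbf W^n$ is bounded, then the idle part converges.*

**Theorem 2** *Let $k\ge2$ be an integer and let $\varepsilon>0$. There exist a network with $L=2$ satisfying $(A1)_k$ and $f',g'>0$, a finite training set, a nonempty open set $\mathcal U$ of weights, and $\eta^\star>0$ such that the following hold for all $\mathbf W^0\in\mathcal U$, $0<s<1$ and $0<\eta\le\eta^\star$.*

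*(i) The SCBPM sequence satisfies $(A2)$, its error decreases, its gradient tends to zero, and its effective part converges.*

*(ii) For all sufficiently large $n$,*

$$D_n\ge n^{\frac1{2k-2}-\varepsilon}\qquad\text{and}\qquad\|\mathbf p^n\|\ge n^{-\frac12-\varepsilon}.$$

*(iii) The weights of the plain and unsplit algorithms started from $\mathbf W^0$ converge.*

The cases $k=2,3$ of Theorem 2 show that the exponents in Theorem 1(i) and (ii) cannot be lowered, even if the effective part is assumed to converge. A single network serves for all $s$ and all small $\eta$, so no tightening of the learning rate restriction in [1] removes the divergence. The second inequality in Theorem 2(ii) shows that the exponent in the estimate $\sum\|\mathbf p^n\|^2<\infty$ of [1] is also optimal. For gradient descent on general smooth functions, such slow decay of the gradient is known [10].

In the example, the inputs lie on one complex line and the width depends on $k$ and $\varepsilon$. Special activations are unavoidable: by Theorem 1(iii), unbounded drift with a convergent effective part is impossible for $f=g=\tanh$. For $k\ge4$ our results place the worst exponent between $1/(2k-2)$ and $1/4$, and we do not determine it.

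## 4. The Example

### 4.1 An auxiliary function

Fix $\beta>k-1$, put $K=2k+2$, and choose an integer $A$ with

$$A/\beta\ge10K,\qquad A(1-1/\beta)\ge10K.\tag{3}$$

The width $M\ge2$ will be chosen last. Let $N\ge16$ range over the powers of $2$, and write

$$I_N=[1/N,\,2/N],\qquad I_N(\theta)=[(1+\theta)/N,\,(2-\theta)/N].$$

Take a smooth function $\Phi$ with $\Phi=0$ on $(-\infty,0]$, $\Phi=1$ on $[2,\infty)$, $0\le\Phi'\le1$, and $\Phi'=1$ wherever $0.1\le\Phi\le0.9$. For $x\in I_N$ define

$$\phi(x)=\frac1N\Big(1+\sum_{j=0}^{2\lfloor N/10\rfloor}(-1)^j\,\Phi\big(N(Nx-1.2)-2j\big)\Big).$$

Then $\phi$ is smooth and maps each $I_N$ onto itself. On $I_N$ we have $|\phi'|\le N$ and $\phi^{(j)}=O(N^{2j-1})$. Moreover:

(P1) On each component of $I_N\setminus I_N(0.2)$, $\phi$ equals the adjacent endpoint of $I_N$.

(P2) If $\phi(x)\in I_N(0.1)$, then $|\phi'(x)|=N$.

(P3) As $x$ runs through $I_N(0.2)$, $\phi(x)$ travels between the endpoints of $I_N$ at least $N/10$ times.

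Associate with $N$ the numbers

$$\gamma=N^{1-A-M},\qquad\kappa=\gamma/N,\qquad\lambda=N^{1/2}\kappa^{1/\beta}.\tag{4}$$

By (3), both $\lambda$ and $\gamma/\lambda$ are at most $N^{1-10K}$. Let $\chi_N(x)=\chi(Nx)$, where $\chi$ is smooth, $0\le\chi\le1$, $\chi=1$ on $[1.4,1.6]$, and $\chi=0$ outside $[1.3,1.7]$. For $x\in I_N$ put

$$\psi(x)=\frac{x^{K+1}}{K+1},\qquad\psi_1(x)=\kappa\lambda\chi_N(x)\sin\frac x\lambda,\qquad\psi_2(x)=-\kappa\lambda\chi_N(x)\cos\frac x\lambda.$$

Extend $\phi,\psi,\psi_1,\psi_2$ by zero to $x\le0$. For $X=(\mathbf x,y)$ near the origin of $\mathbb R^M\times\mathbb R$, define $F(X)=F_0(\mathbf x)+P(x_M,y)$, where

$$F_0(\mathbf x)=\frac{\max(x_1,0)^{A+1}}{A+1}+\frac12\sum_{m=1}^{M-1}r_m^2,\qquad r_m=\psi(x_{m+1})-\psi(\phi(x_m)),$$

$$P(x,y)=\frac{|y|^{\beta+1}}{\beta+1}+\psi_1(x)+\psi_2(x+y)-\psi_2(x).$$

Since $(\psi\circ\phi)^{(j)}=O(N^{2j-K-1})$ on $I_N$, both $\psi\circ\phi$ and $F_0$ are $C^{k+1}$. The derivatives of $\psi_1,\psi_2$ up to order $k$ are $O(\kappa\lambda^{1-k})$, which tends to zero because $\beta>k-1$. Hence $\psi_1,\psi_2$ and $F$ are $C^k$.

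The idea is as follows. The iterates follow the curve $x_{m+1}=\phi(x_m)$ toward the origin. While $x_1$ crosses $I_N$ once, $x_M$ crosses it on the order of $N^{M-1}$ times. The ripples in $P$ make the gradient of the last hidden neuron describe small loops. These loops push the idle part in the same direction whichever way $x_M$ is travelling.

### 4.2 The network

Choose $\mathbf a,\mathbf b\in\mathbb R^2$ with $\|\mathbf a\|^2=\|\mathbf b\|^2=1/2$ and $\mathbf a\cdot\mathbf b=1/4$. All training inputs will be nonzero complex multiples of the unit vector $\mathbf z=\mathbf a-i\mathbf b$. The effective part is then described by

$$\zeta_m=\mathbf w_m^\top\mathbf z,\qquad\boldsymbol\nu=(v_1^R,-v_1^I,\dots,v_M^R,-v_M^I).$$

For a base point $\boldsymbol\zeta^*$, put $x_m=(\zeta_m-\zeta_m^*)^R$ and $y=(\zeta_M-\zeta_M^*)^I$. Lemma 2 below constructs activations and samples for which

$$E=E_*+\tfrac12\|\boldsymbol\nu-\mathbf 1\|^2+\Pi(\boldsymbol\nu)F(X),\qquad\Pi(\boldsymbol\nu)=\prod_{l=1}^{2M}\nu_l,\tag{5}$$

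holds exactly near $(\boldsymbol\zeta,\boldsymbol\nu)=(\boldsymbol\zeta^*,\mathbf 1)$, with a constant $E_*$.

## 5. Proofs

We prove five lemmas and then the two theorems. The symbol $\delta$ denotes the forward difference in $n$, so that $\delta\mathbf p=\mathbf p^{n+1}-\mathbf p^n$. The index $n$ is often omitted. Positive constants $c,C$ may change from line to line, and $\asymp$ means equality up to such constants.

**Lemma 1** *Apply (2), with $0\le s<1$ and any orthogonal blocks, to an arbitrary sequence $\mathbf p^n$, allowing variable rates $\eta_n>0$. Put $h_0=\eta_0$ and $h_n=(1+s)\eta_n$ for $n\ge1$, and define $\mathbf e^n$ by $\Delta^{n+1}=-h_n(\mathbf p^n+\mathbf e^n)$. Then*

$$\mathbf e^0=0,\qquad\|\mathbf e^{n+1}\|\le2^{-1/2}\|\mathbf e^n\|+\|\mathbf p^{n+1}-\mathbf p^n\|.\tag{6}$$

**Proof** By Minkowski's inequality it suffices to treat one block. For $n\ge1$,

$$\mathbf e^n=-\frac s{1+s}\big(\mathbf p^n+\|\mathbf p^n\|\mathbf u^n\big).\tag{7}$$

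Suppose that $\mathbf p^n,\mathbf u^n\ne0$, and let $\theta\in[0,\pi]$ be the angle between $\mathbf u^n$ and $-\mathbf p^n$. Since $s<1$, the angle between $\mathbf u^{n+1}$ and $-\mathbf p^n$ is at most $\theta/2$. From $\sin(\theta/4)\le2^{-1/2}\sin(\theta/2)$ we get

$$\big\|\mathbf p^n+\|\mathbf p^n\|\mathbf u^{n+1}\big\|\le2^{-1/2}\big\|\mathbf p^n+\|\mathbf p^n\|\mathbf u^n\big\|.$$

If $\mathbf p^n=0$ or $\mathbf u^n=0$, in particular if $n=0$, the left side vanishes. Replacing $\mathbf p^n$ by $\mathbf p^{n+1}$ changes the left side by at most $2\|\delta\mathbf p\|$, and $2s/(1+s)\le1$. □

Suppose that $\nabla E$ has Lipschitz constant $C_3$ on a convex set containing $\mathbf W^0,\dots,\mathbf W^{n+1}$, and that $\eta C_3\le0.01$. Since $\|\Delta^{n+1}\|\le2\eta\|\mathbf p^n\|$, induction in (6) and Taylor's formula give

$$\|\delta\mathbf p\|\le0.02\|\mathbf p^n\|,\qquad\|\mathbf e^n\|\le0.1\|\mathbf p^n\|,\qquad E(\mathbf W^{n+1})\le E(\mathbf W^n)-\frac\eta2\|\mathbf p^n\|^2.\tag{8}$$

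**Lemma 2** *There exist $\boldsymbol\zeta^*$, activations satisfying $(A1)_k$ with $f',g'>0$, and finitely many samples with inputs in $\mathbb C\mathbf z\setminus\{0\}$, such that (5) holds near $(\boldsymbol\zeta^*,\mathbf 1)$.*

**Proof** For an angle $\theta$, let $\xi_1,\dots,\xi_{2M}$ list the real and imaginary parts of $e^{i\theta}(\zeta_m-\zeta_m^*)$, $m=1,\dots,M$. A *term* is a function

$$Q\Big(\sum_{l=1}^{2M}\nu_la_l(\xi_l)\Big),$$

where $Q$ is a nonconstant real polynomial and the $a_l$ are $C^k$ near $0$.

The function $F$ is a finite sum of products $\prod_la_l(\xi_l)$. Here $\theta=-\pi/4$ is used for $\psi_2(x_M+y)$, and $\theta=0$ for everything else. The polarization identity

$$\prod_{l=1}^{2M}Y_l=\frac1{2^{2M}(2M)!}\sum_{\boldsymbol\epsilon\in\{\pm1\}^{2M}}\Big(\prod_l\epsilon_l\Big)\Big(\sum_l\epsilon_lY_l\Big)^{2M}$$

shows that $\Pi F$ is a finite sum of terms. Each $\frac12(\nu_l-1)^2$ is also a term. So it suffices to realize any finite sum of terms, up to a constant. Let $q\ge2$ bound the degrees of their polynomials.

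*The inputs.* For each term take a group of $q+1$ inputs $\mathbf z^j=c_je^{i\theta}\mathbf z$ with $c_j>0$, and put $\Sigma=e^{i\theta}\sum_mv_m\zeta_m$. Choose $\boldsymbol\zeta^*$ outside finitely many real hyperplanes, and let the $c_j$ increase rapidly through the whole training set. Then at the base point the real and imaginary parts of all the $\mathbf w_m^\top\mathbf z^j$ are distinct, and those of all the $c_j\Sigma$ are distinct and nonzero.

*The hidden activation.* Let $f_0$ be smooth and bounded, with bounded derivatives and $f_0'>0$, and equal to the identity on an open interval containing the first set of numbers. Since these numbers are distinct, there is $f_1\in C^k$, compactly supported in that interval, such that near the base point

$$(f_1)_C(\mathbf w_m^\top\mathbf z^j)=a_{2m-1}(\xi_{2m-1})+ia_{2m}(\xi_{2m})$$

for every term and every $j$ in its group. Put $f=f_0+\rho f_1$. For small $\rho>0$ we have $f'>0$, and within each group

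$$S^j=c_j\Sigma+\rho Y,\qquad Y^R=\sum_l\nu_la_l(\xi_l),$$

where $Y$ does not depend on $j$.

Within a group define the nonzero numbers

$$\alpha_j=\prod_{l\ne j}\frac{c_l}{c_l-c_j},\qquad\alpha_j'=\prod_{l\ne j}\frac1{c_j-c_l}.$$

The $\alpha_j$ are the weights of Lagrange interpolation at $0$. The $\alpha_j'$ are the weights of the $q$-th divided difference, which annihilates affine functions. Therefore

$$\sum_j\big(\alpha_jQ(S^{j,R}/\rho)+\alpha_j'S^{j,I}\big)=Q(Y^R).\tag{9}$$

*The output activation and the targets.* Fix disjoint closed intervals, not containing $0$, around the base values of all the $c_j\Sigma^R$ and $c_j\Sigma^I$. For small $\rho$ their interiors contain the base values of $S^{j,R}$ and $S^{j,I}$. On these intervals let $H(S)$ be $\alpha_jQ(S/\rho)$ and $\alpha_j'S$ respectively, plus a constant making $H$ positive. For small $\rho$, $H'$ has no zero on them.

On each interval set $g=d\pm\sqrt{2H}$, where $d$ is the corresponding component of $d^j$ and the sign makes $g'>0$. Each interval has its own target component. Choose these from left to right so that the ranges of the pieces are disjoint and in increasing order. The pieces then extend to a bounded smooth $g$ with $g'>0$ and bounded derivatives. Since $\frac12(g-d)^2=H$, equations (1) and (9) complete the proof. □

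From now on $t=x_1>0$ is sufficiently small and $N$ is chosen with $t\in I_N$. Constants may depend on $k,\beta,A,M$. We say that $\mathbf x$ is *in the valley* if $|x_{m+1}-\phi(x_m)|\le t^2$ for all $m<M$. By (P1), all the $x_m$ are then within $t^2$ of $I_N$.

Let $Z$ be the Jacobian matrix of $\mathbf r=(r_1,\dots,r_{M-1})$, and put

$$\sigma_m=\big(\phi(x_m)/x_{m+1}\big)^K\phi'(x_m).$$

The kernel of $Z$ is spanned by $\widetilde{\mathbf T}=(1,\sigma_1,\sigma_1\sigma_2,\dots,\sigma_1\cdots\sigma_{M-1})$. Define

$$\mathbf T=\widetilde{\mathbf T}/\|\widetilde{\mathbf T}\|,\qquad\Gamma=\mathbf T\cdot\nabla F_0=t^AT_1,\qquad\omega=\Gamma^{1-1/\beta}.$$

**Lemma 3** *The following hold in the valley.*

*(a) The eigenvalues of $Z^\top Z$ on $\mathbf T^\perp$ lie in $[ct^{2K},Ct^{2K-2}]$.*

*(b) $ct^{A+M-1}\le\Gamma\le t^A$, and $\|\nabla\mathbf T\|+\|\nabla\log\Gamma\|\le Ct^{-3}$.*

*(c) If $x_M\in I_N(0.15)$, then $\Gamma\asymp\gamma$ and $T_M^2=1+O(t^2)$.*

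*(d) If $\|\nabla F_0\|\le2\Gamma$, then $\|\mathbf r\|\le Ct^{A-K}$, and $B=\nabla^2F_0-Z^\top Z$ satisfies $\|B\|\le Ct^{A-3}$ and $\|B\mathbf T\|\le Ct^{-3}\Gamma$.*

**Proof** Let $\mu$ be the first index $m<M$ with $|\phi'(x_m)|\ne N$, or $\mu=M$ if there is none. If $\mu<M$, then (P2) gives $x_{\mu+1}\notin I_N(0.15)$. By (P1) and induction, the same holds for every $x_m$ with $m>\mu$, and $\phi$ is constant near these $x_m$. Hence

$$|\sigma_m|=N(1+O(t))\quad(m<\mu),\qquad\sigma_m=0\text{ near }\mathbf x\quad(m>\mu).$$

Under the hypothesis of (c) we must have $\mu=M$, and (c) follows.

For all $m$ we have $|\sigma_m|\le2N$ and $\|\nabla\sigma_m\|\le Ct^{-3}$. The entries of $\widetilde{\mathbf T}$ with index greater than $\mu+1$ vanish near $\mathbf x$. Deleting one factor from any other entry leaves a product of modulus at most $\|\widetilde{\mathbf T}\|$. Thus $\|\nabla\widetilde{\mathbf T}\|\le Ct^{-3}\|\widetilde{\mathbf T}\|$, and (b) follows.

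For $\boldsymbol\rho\in\mathbb R^{M-1}$ put $\tau_m=x_{m+1}^K\rho_m$ and $\tau_0=\tau_M=\sigma_M=0$. Then

$$(Z^\top\boldsymbol\rho)_m=\tau_{m-1}-\sigma_m\tau_m.$$

For $m<\mu$ this gives $|\tau_m|\le|\tau_{m-1}|+\|Z^\top\boldsymbol\rho\|$. For $\mu\le m<M$ it gives $\tau_m=(Z^\top\boldsymbol\rho)_{m+1}$. Hence $\|Z^\top\boldsymbol\rho\|\ge ct^K\|\boldsymbol\rho\|$. Together with $\|Z\|\le Ct^{K-1}$, this proves (a). It also proves the bound on $\mathbf r$ in (d), because $\nabla F_0=Z^\top\mathbf r+(t^A,0,\dots,0)$.

Now take $\boldsymbol\rho=\mathbf r$ and redefine $\tau_0=t^A$, so that $\partial_mF_0=\tau_{m-1}-\sigma_m\tau_m$. The matrix $B$ is diagonal, and

$$|B_{mm}|\le Ct^{-3}(|\tau_{m-1}|+|\tau_m|)\le Ct^{A-3}.$$

Telescoping gives $\tau_{m-1}T_m=\sum_{j\ge m}T_j\partial_jF_0$, which has modulus at most $2\Gamma$. For $m<\mu$ we therefore have $|\tau_mT_m|\le|\tau_mT_{m+1}|\le2\Gamma$. For $\mu\le m<M$ we have $|\tau_m|=|\partial_{m+1}F_0|\le2\Gamma$. This proves the bound on $B\mathbf T$. □

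By (3), (4) and Lemma 3(b),

$$\omega\le t^{10K},\qquad\Gamma^{1/\beta}\le t^{10K},\qquad\kappa\le Ct\Gamma,\qquad\kappa/\lambda\le C\omega.\tag{10}$$

Let $\mathcal V$ be the set of weights for which $(\boldsymbol\zeta,\boldsymbol\nu)$ lies in a small closed ball about $(\boldsymbol\zeta^*,\mathbf 1)$, on which (5) holds and $1/2\le\Pi\le2$. In $\mathcal V$ the gradient of $E$ with respect to $\mathbf w_m$ is $\Pi G_m\bar{\mathbf z}$, where

$$G_m=\partial F/\partial x_m\quad(m<M),\qquad G_M=\partial F/\partial x_M+i\,\partial F/\partial y.$$

For $m<M$ the number $G_m$ is real. Induction in (2) then shows that every increment of $\mathbf w_m$ is a real multiple of $\bar{\mathbf z}$, so $\zeta_m^I$ is constant.

Apply Lemma 1 to the hidden weights alone, with the vectors $(G_m\bar{\mathbf z})_m$ and the rates $\eta\Pi(\boldsymbol\nu^n)$. In Lemmas 4 and 5 and in the proof of Theorem 2, $\mathbf e^n$ and $h=h_n$ refer to this application. For $\eta\le1/4$ we have $\eta/2\le h\le4\eta\le1$, and

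$$\delta X=-h(\nabla F+\tilde{\mathbf e}),\qquad\|\tilde{\mathbf e}\|\le\|\mathbf e^n\|,\qquad\|\mathbf e^{n+1}\|\le2^{-1/2}\|\mathbf e^n\|+\|\delta\nabla F\|.\tag{11}$$

Let $\mathbf q$ be the component of $\nabla_{\mathbf x}F$ orthogonal to $\mathbf T$, and put

$$R=t^{-3}\|\mathbf q\|+\|\mathbf e\|.$$

Call a step *active* if $x_M\in I_N(0.2)$, and *quiet* otherwise.

**Lemma 4** *There are a nonempty open set $\mathcal U$ and constants $\eta^\star,C_0>0$ with the following properties. Run any of the three algorithms from $\mathbf W^0\in\mathcal U$ with $\eta\le\eta^\star$. Then step $0$ is quiet. For all $n$, $\mathbf W^n\in\mathcal V$, $\mathbf x^n$ is in the valley, the descent inequality in (8) holds, and*

$$R\le t^{-2K-4}\omega\Gamma,\qquad|y|^\beta\le C_0t\Gamma.\tag{12}$$

*Moreover $\sum_nt_n^{-6}\Gamma_n^2<\infty$, $t_n\to0$, and the effective part converges. At every quiet step,*

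$$\tfrac15\|\mathbf e\|\le-\delta(R+|y|^\beta)+Ct^{-6}\Gamma^2.\tag{13}$$

**Proof** We use induction, adding the hypotheses $t\le t_*$ and $\|\boldsymbol\nu-\mathbf 1\|\le t_*$ for a small $t_*$. The constants in the induction do not depend on $s$, $\eta$ or $t_*$. We take $\mathcal U$ close to the base point and $\eta^\star$ small, so that the next iterate remains in $\mathcal V$ and the descent inequality applies.

*Size of a step.* By (10) and (12),

$$R\le t^3\Gamma,\qquad|y|\le t^2,\qquad\|\nabla P\|\le Ct\Gamma,\qquad\mathbf T\cdot\nabla_{\mathbf x}F=\Gamma+T_MP_x.$$

Thus $\|\nabla F\|$ and $\|\nabla F_0\|$ both equal $\Gamma(1+O(t))$, and $\|\delta X\|\le2h\Gamma$. Lemma 3(d) gives $|x_{m+1}-\phi(x_m)|\le Ct^{A-2K}$. These differences change by $O(t^{A-1})$ during the step, so the whole segment lies in the valley. Along it,

$$\|\delta\mathbf T\|+|\delta\log\Gamma|+|\delta\log t|\le Cht^{-3}\Gamma.\tag{14}$$

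On this segment $\|\nabla^2P\|\le C(|y|^{\beta-1}+\kappa/\lambda)\le C\omega$. Hence $\|\delta\nabla P\|\le Ch\omega\Gamma$.

*The bound on $R$.* Decompose $\delta\mathbf x$ by (11) into a multiple of $\mathbf T$, the vector $-h\mathbf q$, and the error term. The third derivatives of $F_0$ are bounded, so Lemma 3 gives

$$\delta\nabla_{\mathbf x}F=-hZ^\top Z\mathbf q+O\big(h(t^{2K-2}\|\mathbf e\|+t^{A-3}\|\mathbf q\|+t^{-3}\Gamma^2)\big)+O(|\delta P_x|).\tag{15}$$

Project (15) onto $\mathbf T^\perp$ and use (14). Also insert (15) into (11). This yields

$$\|\mathbf q^{n+1}\|\le(1-cht^{2K})\|\mathbf q\|+Ch\big(t^{2K-2}\|\mathbf e\|+t^{-3}\Gamma^2\big)+C|\delta P_x|,$$

$$\|\mathbf e^{n+1}\|\le0.72\|\mathbf e\|+Ch\big(t^{2K-2}\|\mathbf q\|+t^{-3}\Gamma^2\big)+C|\delta P_x|+|\delta P_y|.$$

Multiply the first inequality by $t_{n+1}^{-3}$ and add the second. For small $t$,

$$R_{n+1}\le(1-cht^{2K})t^{-3}\|\mathbf q\|+\tfrac34\|\mathbf e\|+Cht^{-6}\Gamma^2+Ct^{-3}|\delta P_x|+|\delta P_y|.\tag{16}$$

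By (10), the last three terms are $O(ht^{-3}\omega\Gamma)$. Hence

$$R_{n+1}\le(1-cht^{2K}+Cht^{2K+1})\,t^{-2K-4}\omega\Gamma.$$

By (14), $t^{-2K-4}\omega\Gamma$ changes only by a factor $1+O(ht^{A-3})$. So the first bound in (12) is preserved.

*The bound on $y$.* Put $Y=(C_0t\Gamma)^{1/\beta}$ and $\tilde y=y-h|y|^{\beta-1}y$. Then

$$y^{n+1}=\tilde y-h\big(\psi_2'(x_M+y)+\tilde e_y\big).$$

We have $|\psi_2'|+|\tilde e_y|\le2\kappa+t^3\Gamma$. By (10), $C_0$ can be fixed in advance so that this is at most $Y^\beta/2$. The map $y\mapsto\tilde y$ is odd and increasing on $[-Y,Y]$. Therefore

$$|y^{n+1}|\le Y-\tfrac12hC_0t\Gamma\le Y(1-Cht^{-3}\Gamma)\le Y_{n+1},$$

where we used $Y=O(t^{10K})$ and (14).

*Closing and starting the induction.* In the valley, (12) implies $F\asymp t^{A+1}$, since $\|\mathbf r\|^2+|P|=O(t^{A+3})$. Thus at step $n+1$,

$$\tfrac12\|\boldsymbol\nu-\mathbf 1\|^2+ct^{A+1}\le E(\mathbf W^{n+1})-E_*\le E(\mathbf W^0)-E_*.$$

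The two added hypotheses are preserved if the right side is small enough.

Consider a weight vector with $\zeta_m=\zeta_m^*+1/N$ for all $m$ and $\boldsymbol\nu=\mathbf 1$, where $N$ is large. There $\mathbf r$, $\mathbf q$ and $y$ vanish, $E-E_*$ is as small as we wish, and the step is quiet. Since $\mathbf e^0=0$, all the required inequalities hold strictly. They therefore hold on a neighborhood $\mathcal U$ of this vector.

*Convergence.* The Hessian of $F$ vanishes at the origin, so (11) and (12) give $\delta F\le-h\Gamma^2/2$. Also $t^{-6}\le CF^{-1/2}$. Hence

$$\sum_nt_n^{-6}\Gamma_n^2\le\frac C\eta\sum_n\frac{F(X^n)-F(X^{n+1})}{\sqrt{F(X^n)}}\le\frac{2C}\eta\sqrt{F(X^0)}.$$

Lemma 3(b) now gives $t_n\to0$, and so $X^n\to0$. By the descent inequality, $\nabla_{\boldsymbol\nu}E=\boldsymbol\nu-\mathbf 1+F\nabla\Pi$ tends to zero. Thus $\boldsymbol\nu^n\to\mathbf 1$, and the effective part converges.

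*Quiet steps.* During a quiet step the terms $\psi_1,\psi_2$ vanish. Thus $\delta P_x=0$ and $|y^{n+1}-\tilde y|\le\|\mathbf e\|$. Since $\tilde y$ lies between $0$ and $y$,

$$|\delta P_y|\le|y|^\beta-|\tilde y|^\beta+C\omega\|\mathbf e\|\le-\delta(|y|^\beta)+2C\omega\|\mathbf e\|.$$

Substitution in (16) gives (13). □

A *pass* is a maximal run of consecutive active steps. The number $N$ is constant during a pass, and we call it the *level* of the pass. For $\mathbf w\in\mathbb C^2$, expand $\mathbf w^R$ and $\mathbf w^I$ in the basis $\mathbf a,\mathbf b$ and put

$$\ell(\mathbf w)=(\text{coefficient of }\mathbf a\text{ in }\mathbf w^R)-(\text{coefficient of }\mathbf b\text{ in }\mathbf w^I).$$

For $G=G_x+iG_y$ we have

$$G\bar{\mathbf z}=(G_x\mathbf a-G_y\mathbf b)+i(G_x\mathbf b+G_y\mathbf a).\tag{17}$$

Hence $\ell$ vanishes on $\mathbb C\bar{\mathbf z}=\mathcal N^\perp$. Writing $\mathbf e_M$ for the part of $\mathbf e$ that belongs to $\mathbf w_M$, we obtain

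$$CD_n\ge-\ell(\mathbf w_M^n-\mathbf w_M^0)=\sum_{j<n}h_j\ell(\mathbf e_M^j).\tag{18}$$

In the next lemma and in the proof of Theorem 2, constants may also depend on $s$, $\eta$ and $\mathbf W^0$.

**Lemma 5** *Consider the SCBPM in the setting of Lemma 4. A pass of sufficiently large level $N$ has $\asymp1/(N\gamma)$ steps, and*

$$\sum_{\rm pass}h_n\ell(\mathbf e_M^n)\ge c\,\frac{\gamma}{N^3\lambda}-C\sum_{\rm pass}\|\mathbf p^n\|^2.\tag{19}$$

*The sum of $h_n\ell(\mathbf e_M^n)$ over any initial part of the pass is at least $-C$.*

**Proof** Write $x=x_M$, $G_M=G_x+iG_y$ and $G_0=\Gamma T_M$. While $x\in I_N(0.15)$, Lemma 3(c), (12) and (14) give

$$|G_0|\asymp\gamma,\qquad\delta x=-hG_0(1+O(t)),\qquad\delta G_0=O(t^{-3}\gamma^2).$$

So $G_0$ keeps its sign, and $x$ crosses $I_N(0.2)$ monotonically in steps of length $\asymp\gamma$. This gives the number of steps.

Put $\vartheta=t^{-2K-4}\omega$. By (12) and (15), $\|\mathbf e\|+|\delta G_M|=O(\vartheta\gamma)$. Since $\kappa^2/\lambda\ge ct^{5/2}\omega\gamma$, (10) yields

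$$\vartheta^2\gamma+t^{-3}\gamma^2=O(t\kappa^2/\lambda).\tag{20}$$

For sequences on the pass, write $\equiv$ if they differ by $\delta\Psi+O(t^{1/2}\kappa^2/\lambda)$ for some sequence $\Psi_n=O(\gamma)$.

*The error in one block.* Let $\boldsymbol\pi$ be the real or the imaginary part of $G_M\bar{\mathbf z}$, and let $\mathbf u$ be the momentum direction in that block. Then $\|\boldsymbol\pi\|\asymp\gamma$. This also holds at the step preceding the pass, so $\mathbf u\ne0$. Put $\hat{\boldsymbol\pi}=\boldsymbol\pi/\|\boldsymbol\pi\|$. By (7), $\|\mathbf u+\hat{\boldsymbol\pi}\|=O(\vartheta)$. The next direction is that of $s\mathbf u-\hat{\boldsymbol\pi}$, and

$$\|s\mathbf u-\hat{\boldsymbol\pi}\|^2=(1+s)^2-s\|\mathbf u+\hat{\boldsymbol\pi}\|^2.$$

Consequently $\delta\mathbf u=-(\mathbf u+\hat{\boldsymbol\pi})/(1+s)+O(\vartheta^2)$. By (7) and (20), the part of $\mathbf e$ in this block equals

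$$s\|\boldsymbol\pi\|\,\delta\mathbf u+O(\vartheta^2\gamma)\ \equiv\ -s\,\mathbf u^{n+1}\,\delta\|\boldsymbol\pi\|\ \equiv\ s\,\boldsymbol\pi\,\delta\log\|\boldsymbol\pi\|.\tag{21}$$

The first equivalence discards the difference $s\,\delta(\|\boldsymbol\pi\|\mathbf u)$.

*Comparison of the two blocks.* By (17), their squared gradient norms are $\frac12(G_x^2\mp G_xG_y+G_y^2)$. Thus (21) gives

$$\ell(\mathbf e_M)\equiv sG_x\,\delta\Lambda(G_y/G_x)\equiv-s\Lambda(G_y/G_x)\,\delta G_x,\qquad\Lambda(u)=\frac12\log\frac{1-u+u^2}{1+u+u^2}.$$

Define

$$\Omega=\int_{G_0}^{G_x}\Lambda(G_y/\xi)\,d\xi,\qquad\Xi=\frac{\partial\Omega}{\partial G_y}=\int_{G_0}^{G_x}\Lambda'(G_y/\xi)\,\frac{d\xi}\xi.$$

On the pass, $G_x/G_0=1+O(t)$ and $G_y/G_0=O(t)$. In this region $\Omega(G_x,G_y,G_0)$ is $O(\gamma)$, its first derivatives are $O(1)$, and its second derivatives are $O(1/\gamma)$. Hence

$$\delta\Omega=\Lambda(G_y/G_x)\,\delta G_x+\Xi\,\delta G_y+O(\vartheta^2\gamma+t^{-3}\gamma^2).$$

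Using (20) and $\Lambda'(0)=-1$, we arrive at

$$\ell(\mathbf e_M)\equiv s\,\Xi\,\delta G_y,\qquad\Xi=-\frac{G_x-G_0}{G_0}\,(1+O(t)).\tag{22}$$

*The effect of the ripples.* Put $V=\chi_N(x)\cos(x/\lambda)$. By (12), $|y|\le C\kappa^{1/\beta}=O(t^{1/2}\lambda)$. Therefore $\psi_2'(x+y)-\psi_2'(x)=O(t^{1/2}\kappa)$, and

$$G_x-G_0=T_M^2P_x+q_M=\kappa\big(V+O(t^{1/2})\big).$$

Next, $G_y=|y|^{\beta-1}y+\psi_2'(x+y)$ and $\delta y=O(h\kappa)$. The first summand of $G_y$ changes by $O(h\kappa^{2-1/\beta})=O(ht^{1/2}\gamma\kappa/\lambda)$. Between consecutive values of $x+y$ we have $\psi_2''=(\kappa/\lambda)(V+O(t^{1/2}))$. Hence

$$\delta G_y=-hG_0\,\frac\kappa\lambda\big(V+O(t^{1/2})\big).$$

The factor $G_0$, which carries the direction of travel, cancels in (22):

$$\ell(\mathbf e_M)\equiv sh\,\frac{\kappa^2}\lambda\,V^2.\tag{23}$$

*Summation.* Multiply (23) by $h$ and sum over the pass. The steps have length $\asymp\gamma$, and $\gamma/\lambda$ and $N\lambda$ tend to zero. So $V^2\ge1/2$ on a fixed positive fraction of the steps. The main terms therefore sum to at least $c\kappa^2/(N\gamma\lambda)=c\gamma/(N^3\lambda)$, and the remainders sum to $O(t^{1/2}\gamma/(N^3\lambda))$.

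For the differences, summation by parts gives

$$\Big|\sum h\,\delta\Psi\Big|\le C\gamma+C\sum\gamma|\delta h|\le C\gamma+C\sum\|\mathbf p^n\|^2,$$

because $|\delta h|\le C\|\delta\boldsymbol\nu\|\le C\|\mathbf p^n\|$ and $\gamma\le C\|\mathbf p^n\|$. Since $N^3\lambda\to0$, this proves (19). On an initial part of the pass the main terms are nonnegative and all other contributions are bounded. □

**Proof of Theorem 1.** On the convex set $\|\mathbf v\|\le C_2$, Assumption $(A1)_k$ bounds the derivatives of $E$ up to order $k$. Hence (8) holds for small $\eta$, and $\sum\|\mathbf p^n\|^2<\infty$, as in [1]. Applying Hölder's inequality to tails of this series gives

$$\sum_{j<n}\|\mathbf p^j\|=o(n^{1/2}),\qquad\sum_{j<n}\|\mathbf p^j\|^{3/2}=o(n^{1/4}).$$

The first relation proves (i).

For (ii), apply Lemma 1 to all the weights. The idle part of $\Delta^{n+1}$ has norm at most $2\eta\|\mathbf e^n\|$, so it suffices to prove

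$$\sum_{j<n}\|\mathbf e^j\|=O\Big(1+\sum_{j<n}\|\mathbf p^j\|^{3/2}\Big).\tag{24}$$

We may assume $\mathbf p^0\ne0$, and then $\mathbf p^n\neq0$ for all $n$ by (8). Let $H_n=\nabla^2E(\mathbf W^n)$ and

$$c_n=\|\mathbf p^n\|^{3/4},\qquad a_n=\|H_n\mathbf p^n\|/c_n,\qquad b_n=\|\mathbf e^n\|/c_n.$$

Since $\mathbf p^n$, $H_n$ and the third derivatives of $E$ are bounded,

$$\|\delta\mathbf p+h_nH_n\mathbf p^n\|\le C\eta(b_n+c_n)c_n,\qquad\|\delta H\|\le C\eta\|\mathbf p^n\|.\tag{25}$$

The constants $C$ in the proof of (24) do not depend on $s$ or $\eta$.

Consider $\Theta(\mathbf p,H)=\mathbf p^\top H\mathbf p/\|\mathbf p\|^{3/2}$. With $\hat{\mathbf p}=\mathbf p/\|\mathbf p\|$,

$$\nabla_{\mathbf p}\Theta=\|\mathbf p\|^{-3/2}\big(2I-\tfrac32\hat{\mathbf p}\hat{\mathbf p}^\top\big)H\mathbf p,\qquad\|\nabla_{\mathbf p}^2\Theta\|\le C\|\mathbf p\|^{-3/2}.$$

The matrix in parentheses has its eigenvalues in $[1/2,2]$. For the bounded sequence $\Theta_n=\Theta(\mathbf p^n,H_n)$, Taylor's formula with (8) and (25) gives, for small $\eta$,

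$$\begin{aligned}\delta\Theta&\le-\frac\eta2a_n^2+C\eta a_n(b_n+c_n)+C\eta^2(a_n+b_n+c_n)^2+C\eta c_n^2\\&\le-\frac\eta4a_n^2+C\eta(b_n^2+c_n^2).\end{aligned}$$

From (6), (8) and (25) we also get $b_0=0$ and $b_{n+1}\le\frac34b_n+C\eta(a_n+c_n)$. Therefore, with sums over $j<n$,

$$\sum a_j^2\le\frac C\eta+C\sum(b_j^2+c_j^2),\qquad\sum b_j^2\le C\eta^2\sum(a_j^2+c_j^2).$$

For small $\eta$ these imply $\sum b_j^2\le C(1+\sum c_j^2)$. Since $\|\mathbf e^j\|=b_jc_j\le\frac12(b_j^2+c_j^2)$, we obtain (24).

For (iii) we use the following case of Yomdin's theorem [9, Theorem 9.2]. Consider a real $C^k$ function on a closed ball in $\mathbb R^d$, and the set of its values at points where the gradient has norm at most $\alpha$. For small $\rho>0$, this set can be covered by $C(\rho^{-d/k}+\alpha\rho^{-1-(d-1)/k})$ intervals of length $\rho$, with $C$ independent of $\alpha$ and $\rho$. Taking $\rho=\alpha^{k/(k-1)}$ shows that its measure is $O(\alpha^\theta)$ as $\alpha\to0$, where $\theta=(k-d)/(k-1)$.

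Apply this to $E$ on a ball containing the effective parts of all the iterates. Then $d=d_e$ and $\theta>1/2$. If $\|\mathbf p^n\|\le\alpha$, the gradient has norm at most $2\alpha$ along the whole step. So the interval $[E(\mathbf W^{n+1}),E(\mathbf W^n)]$ lies in the corresponding set of values. These intervals do not overlap, and their lengths are at least $\eta\|\mathbf p^n\|^2/2$. Hence

$$\sum_{\alpha/2<\|\mathbf p^n\|\le\alpha}\|\mathbf p^n\|^{3/2}=O(\alpha^{\theta-1/2}).$$

Summing over dyadic $\alpha$ gives $\sum\|\mathbf p^n\|^{3/2}<\infty$. By (24), the idle increments are absolutely summable. □

**Proof of Theorem 2.** Take the network of Lemma 2, with $\mathcal U$ and $\eta^\star$ from Lemma 4. That lemma gives (i). It also gives (iii), since the plain and unsplit algorithms have no drift.

For large $N$, let $n_N$ be the first $n$ with $t_n<1/N$. Before this time $\Gamma\ge cN^{1-A-M}$. Since $\sum\Gamma_n^2<\infty$,

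$$n_N\le CN^{2(A+M)}.\tag{26}$$

We next count passes. Say that a coordinate makes a *crossing* when it moves from one side of $I_N(0.2)$ to the other. By (P3), during a crossing $x_m$ goes past at least $N/10+1$ successive points that $\phi$ maps alternately to the two endpoints of $I_N$. The iterates are in the valley and the steps are $O(t^A)$. So when $x_m$ first reaches or passes such a point, $x_{m+1}$ is within $O(N^{-2})$ of the corresponding endpoint. Each crossing by $x_m$ therefore contains at least $N/10$ successive crossings by $x_{m+1}$. The coordinate $x_1$ makes a crossing by time $n_N$. Hence at least $(N/10)^{M-1}$ passes of level $N$ are complete by that time.

A run of quiet steps following a pass of level $N$ starts with $R+|y|^\beta\le C\gamma$. By (13), the contribution to (18) of this run, or of any initial part of it, is at least

$$-C\gamma-C\sum_{\rm run}t^{-6}\Gamma^2.$$

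For large $N$, the term $C\gamma$ is less than half of the main term in (19) for the preceding pass. Only finitely many passes have a level below any given bound, since $t_n\to0$. The series $\sum\|\mathbf p^n\|^2$ and $\sum t_n^{-6}\Gamma_n^2$ converge, and at most one pass is incomplete at time $n$. Thus (18) and Lemma 5 give, for every $n\ge n_N$,

$$D_n\ge cN^{M-1}\frac{\gamma}{N^3\lambda}-C\ge cN^{M/\beta-A-4}-C.$$

Given a large $n$, choose the largest $N$ for which the right side of (26) is at most $n$. Then

$$D_n\ge c\,n^{\frac{M/\beta-A-4}{2(A+M)}}-C.\tag{27}$$

For the gradient, suppose that $t_n\in I_N$. The count of passes and Lemma 5 give $n\ge n_{N/4}\ge cN^{A+2M-3}$. Therefore

$$\|\mathbf p^n\|\ge c\,\Gamma_n\ge cN^{1-A-M}\ge c\,n^{-\frac{A+M-1}{A+2M-3}}.\tag{28}$$

The number $A$ does not depend on $M$. As $M\to\infty$, the exponents in (27) and (28) tend to $1/(2\beta)$ and $-1/2$. Choosing first $\beta$ close to $k-1$, then $A$ as in (3), and finally $M$ large proves (ii). □

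## References

[1] Zhang H., Wu W.: Convergence of split-complex backpropagation algorithm with a momentum. Neural Network World, **21**, 2011, pp. 75-90.

[2] Wu W., Zhang N., Li Z., Li L., Liu Y.: Convergence of gradient method with momentum for back-propagation neural networks. Journal of Computational Mathematics, **26**, 2008, pp. 613-623.

[3] Zhang H., Zhang C., Wu W.: Convergence of batch split-complex backpropagation algorithm for complex-valued neural networks. Discrete Dynamics in Nature and Society, 2009, Article ID 329173.

[4] Zhang H., Xu D., Zhang Y.: Boundedness and convergence of split-complex back-propagation algorithm with momentum and penalty. Neural Processing Letters, **39**, 2014, DOI: 10.1007/s11063-013-9305-x.

[5] Wilson A. C., Roelofs R., Stern M., Srebro N., Recht B.: The marginal value of adaptive gradient methods in machine learning. In: Advances in Neural Information Processing Systems 30, 2017, arXiv:1705.08292.

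[6] Sethares W. A., Lawrence D. A., Johnson C. R., Bitmead R. R.: Parameter drift in LMS adaptive filters. IEEE Trans. Acoustics, Speech, and Signal Processing, **34**, 1986, pp. 868-879.

[7] Gürbüzbalaban M., Overton M. L.: On Nesterov's nonsmooth Chebyshev–Rosenbrock functions. Nonlinear Analysis, **75**, 2012, pp. 1282-1289.

[8] Absil P.-A., Mahony R., Andrews B.: Convergence of the iterates of descent methods for analytic cost functions. SIAM Journal on Optimization, **16**, 2005, pp. 531-547.

[9] Yomdin Y., Comte G.: Tame Geometry with Application in Smooth Analysis. Berlin: Springer, 2004. Theorem 9.2 is restated as Theorem 3.1 in Goldman G., Yomdin Y., arXiv:2308.14722.

[10] Cartis C., Gould N. I. M., Toint Ph. L.: On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems. SIAM Journal on Optimization, **20**, 2010, pp. 2833-2852.
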